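# ASYMPTOTIC GLOBAL OPTIMALITY OF A CONTINUATION METHOD FOR L1-PRINCIPAL COMPONENT ANALYSIS OF GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $\ell_1$-PCA of $N$ Gaussian samples in $\mathbb R^D$ when both $D$ and $N/D$ tend to infinity. For one component, the covariance matrix is arbitrary. For a fixed number $K>1$ of components, its $K$ largest eigenvalues must agree up to a relative error $o(\sqrt{D/N})$. We prove three results. First, we determine the global optimal value, including its term of relative order $\sqrt{D/N}$. Second, we show that following approximate local maximizers along a deformation of $\ell_2$-PCA into $\ell_1$-PCA attains this value up to relative error $\gamma\sqrt{D/N}$, for any fixed $\gamma>0$ and with probability at least $1-\gamma$. This takes polynomial time. Third, we find the recovery threshold of $\ell_1$-PCA and its limiting overlap with the signal in the model with $K$ equal spikes. The first and third results extend to Gaussian scale mixtures with finite variance.

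***Index Terms***— $\ell_1$-PCA, continuation, global optimality, error bound, spiked covariance model

## 1. INTRODUCTION

Let $X\in\mathbb R^{D\times N}$ have columns $x_1,\dots,x_N$, and let $\mathcal B=\{B\in\mathbb R^{D\times K}:B^TB=I\}$ be the set of orthonormal *frames*. Ordinary principal component analysis, or $\ell_2$-PCA, maximizes the Frobenius norm of $X^TB$ over $\mathcal B$. To limit the influence of large samples, $\ell_1$-PCA uses the entrywise $\ell_1$-norm:

$$\mathrm{OPT}=\max_{B\in\mathcal B}\|X^TB\|_1. \tag{1.1}$$

The exact algorithm of Markopoulos *et al.* [13] for (1.1) takes time exponential in $D$. McCoy and Tropp [15] obtained the approximation ratio $\sqrt{2/\pi}$ for $K=1$, and improving it in the worst case is NP-hard [7]. Naor *et al.* [18] obtained a constant ratio for all $K$. Large instances are usually treated by fixed-point iterations [12, 19], bit flipping [14], or the accelerated proximal alternating maximization (APAM) method of Wang, Liu and So [24]. These authors proved convergence to a critical point and, for a variant, a linear rate [25]. Their experiments address a stronger property. They measure the *performance degradation ratio* $1-\|X^TB\|_1/\mathrm{OPT}$ on random data, with $D=3$ so that OPT can be computed. This raises two questions about large random instances: what is OPT, and can a local method reach it?

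We answer both questions when $1\ll D\ll N$. Throughout, $K$ is fixed, $D\to\infty$, and $\varepsilon:=\sqrt{D/N}\to0$. The data are

$$x_i=r_i\Sigma^{1/2}z_i,\qquad \lambda_1(\Sigma)=1,\qquad \lambda_K(\Sigma)=1-o(\varepsilon). \tag{1.2}$$

Here the $z_i$ are independent standard Gaussian vectors. The scales $r_i>0$ are i.i.d. and independent of the $z_i$, and their fixed law satisfies $\mathbb Er=1$ and $\kappa:=\mathbb Er^2<\infty$. Gaussian data correspond to $r\equiv1$. For $K=1$, condition (1.2) only normalizes $\Sigma$. Put $S=(\Sigma-I)/\varepsilon\preceq0$ and

$$\Lambda(v)=\min_{\zeta>0}\Big\{\zeta+\frac vD\operatorname{tr}(\zeta I-S)^{-1}\Big\},\qquad v(s)=\frac{\kappa}{\sqrt{1-s^2}},\qquad \mathcal E_q=\frac12\int_0^1\Lambda(v(q\rho))\,d\rho. \tag{1.3}$$

Our first result (Theorem 3.7) is that, in probability,

$$\mathrm{OPT}=KN\sqrt{2/\pi}\,\big(1+\varepsilon\mathcal E_1+o(\varepsilon)\big). \tag{1.4}$$

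The term of order $\varepsilon$ matters. For standard Gaussian data, every frame attains the leading term. The coefficient of $\varepsilon$ is $0$ for a random frame, $1$ for the ordinary principal components, and $1.198\ldots$ for the optimum.

Our second result (Theorem 3.9) concerns Gaussian data. We deform the $\ell_2$ objective into the $\ell_1$ objective in finitely many steps and ascend to an approximate local maximizer after each step. Any such procedure reaches a degradation ratio of at most $\gamma\varepsilon$, where $\gamma>0$ is arbitrary and the number of steps depends only on $\gamma$ and $K$. We give a polynomial-time implementation, whose cost is $O(ND\log N)$ when $S$ has a known constant bound.

Our third result (Corollary 4.1) concerns $K$ equal spikes of size $\lambda\varepsilon$. The optimal frame correlates with the signal exactly when $\lambda^2>\kappa$, and the correlation has a closed form. For Gaussian data this is the threshold of $\ell_2$-PCA [2, 6]. For bounded nonconstant scales it is strictly lower.

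The closest work on random projection problems is by Montanari and Zhou [16]. For isotropic data and fixed $N/D$, they characterize the value reached by message passing. Its global optimality there rests on a conjectured formula and a no-overlap-gap condition.

Our proofs draw on spin glass theory. The passage to a Gaussian field is in the spirit of Dembo *et al.* [10], and the upper bound uses Guerra's interpolation [11]. For isotropic fields satisfying a concavity condition, Chen and Sen [8] computed the maximum, and Subag [22] attained it by using the edge of the Hessian spectrum on spheres of growing radius. Lemma 3.5 adapts Subag's idea. Sellke [21] treated linear external fields, and Ben Arous and Kivimae [3] studied fields coupled by an elastic quadratic form.

An arbitrary covariance requires two further arguments. We show that the concavity condition holds for the $\ell_1$ objective and remains sufficient after any quadratic form is added (Lemma 3.4). We also handle isolated eigenvalues of $\Sigma$, which the Hessian argument does not detect, through a symmetry argument and an error bound (Lemmas 3.6 and 3.8).

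We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. A function of a vector is extended to frames by summing over the columns $b_1,\dots,b_K$. "With high probability" (w.h.p.) means with probability tending to one.

## 2. A CONTINUATION METHOD FOR $\ell_1$-PCA

We use graduated nonconvexity [5] with Gaussian smoothing. For a standard normal variable $g$ and $0<q\le1$, define

$$\phi_q(t)=\frac1q\Big(\sqrt{\tfrac\pi2}\;\mathbb E\big|\sqrt q\,t+\sqrt{1-q}\,g\big|-1\Big),\qquad F_q(b)=\frac1{\sqrt{ND}}\sum_{i=1}^Nr_i\,\phi_q(z_i^T\Sigma^{1/2}b).$$

The limit at $q=0$ is $\phi_0(t)=(t^2-1)/2$. For Gaussian data, maximizing $F_0$ is therefore $\ell_2$-PCA. If the $r_i$ have average one, then

$$\|X^TB\|_1=N\sqrt{2/\pi}\,\big(K+\varepsilon F_1(B)\big). \tag{2.1}$$

Direct differentiation gives, for $q<1$,

$$\phi_q''(t)=(1-q)^{-1/2}e^{-qt^2/(2-2q)},\qquad 2\partial_q(q\phi_q)=t\phi_q'-\phi_q''. \tag{2.2}$$

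If $g,g'$ are standard normal with correlation $\rho$, then $\mathbb E|gg'|=\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)$. Hence the even function $\xi_q(\rho):=\kappa\,\mathbb E[\phi_q(g)\phi_q(g')]$ satisfies

$$\xi_q(0)=0,\qquad \xi_q''(\rho)=v(q\rho). \tag{2.3}$$

Given $B\in\mathcal B$, let $M$ be the symmetric part of $B^T\nabla F_q(B)$, and let $\mathcal L(Y)=F_q(Y)-\frac12\langle M,Y^TY\rangle$. The Riemannian gradient is $\operatorname{grad}F_q(B)=\nabla\mathcal L(B)$. The Riemannian Hessian $\operatorname{Hess}F_q(B)$ is the form $\nabla^2\mathcal L(B)$ on the tangent space $\{U:B^TU+U^TB=0\}$. Both depend only on the values of $F_q$ on $\mathcal B$. We call $B$ *$\eta$-critical* if $|\operatorname{grad}F_q(B)|\le\eta$ and $\operatorname{Hess}F_q(B)\preceq\eta I$.

An *$\eta$-path* consists of levels $0=q_0<\dots<q_J<1$, with consecutive differences in $[\eta/4,\eta]$, and frames $B^0,\dots,B^J$ such that:

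- $F_0(B^0)\ge\max_{\mathcal B}F_0-\eta$;
- for $j\ge1$, the frame $B^j$ is $\eta$-critical for $F_{q_j}$, and $F_{q_j}(B^j)\ge F_{q_j}(B^{j-1})$.

Our guarantee covers all such paths, so the local solver can be chosen freely. Algorithm 1 is one choice for Gaussian data. Like APAM, it alternates between a matrix in the box $[-1,1]^{N\times K}$ and a polar factor. It also takes steps along directions of positive curvature.

**Algorithm 1** Continuation method for $\ell_1$-PCA

1. **Input:** $0<\delta\le1/4$, $0<\eta\le\delta/2$, and a step size $t>0$. Rescale $X$ so that $\|X\|=\sqrt N$.
2. Compute by block power iteration a frame $B$ that maximizes $F_0$ to within $\eta/2$.
3. **For** $q=\eta/2,\ \eta,\ 3\eta/2,\dots$, up to the first value with $q\ge1-3\delta/2$, **repeat:**
   - (a) Set $A=\operatorname{erf}\big(\sqrt{q/(2-2q)}\,X^TB\big)$ entrywise, so that $\nabla F_q(B)=\sqrt{\pi/(2qND)}\,XA$.
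   - (b) If $|\operatorname{grad}F_q(B)|>\eta/2$, let $U$ be the normalized Riemannian gradient.
   - (c) Otherwise, search by the power method for a unit tangent $U$ with $\operatorname{Hess}F_q(B)[U,U]\ge\eta/4$, signed so that $\langle\operatorname{grad}F_q(B),U\rangle\ge0$. If none is found, pass to the next $q$.
   - (d) Replace $B$ by the polar factor of $B+tU$.

## 3. OPTIMALITY ANALYSIS

The average of the $r_i$ is $1+O_P(N^{-1/2})=1+o_P(\varepsilon)$. We may therefore condition on the $r_i$ and normalize their average to one. Their mean square tends to $\kappa$. We assume that they are bounded, and remove this assumption in the proof of Theorem 3.7.

All estimates hold w.h.p., with $o(1)$ terms uniform over the stated vectors, frames and levels. The constants $c,C>0$ do not depend on $D$, and $\bar q<1$ is a fixed level.

It suffices to argue along subsequences. We thus assume that the empirical eigenvalue distribution of $S$ converges vaguely on $(-\infty,0]$ to a measure $\nu$ of mass at most one. Let $s_+=\sup\operatorname{supp}\nu$, with $s_+=-\infty$ if $\nu=0$. Define

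$$\Lambda_\infty(v)=\inf_{\zeta>0}\Big\{\zeta+v\!\int\!\frac{d\nu(s)}{\zeta-s}\Big\},\qquad \Lambda_\nu(v)=\inf_{\zeta>s_+}\Big\{\zeta+v\!\int\!\frac{d\nu(s)}{\zeta-s}\Big\}.$$

Restricting the minimum in (1.3) to $\zeta\ge h$ raises it by at most $h$, so $\Lambda\to\Lambda_\infty$.

Write $m_j(\zeta)=D^{-1}\operatorname{tr}(\zeta I-S)^{-j}$. The minimizer in (1.3) satisfies $vm_2=1$, which gives $0\le\Lambda'(v)=m_1\le v^{-1/2}$. Also $0\le\Lambda(v)\le2\sqrt v$. Hence $\mathcal E_q$ is continuous in $(q,\kappa)$, uniformly in $S$, and is Lipschitz in $q\le\bar q$.

### 3.1. Regularity of the Objective

**Lemma 3.1** (Uniform Deviations). *Let $h(\tau,y)$ be locally Lipschitz, where $y\in\mathbb R^2$ and $\tau$ ranges over a subinterval of $[0,1]$. Suppose that $|h|+|\nabla h|\le a(1+|y|)^a$ and $|h|\le a'(1+|y|^2)$. For $\theta=(\tau,W)$, where $W\in\mathbb R^{D\times2}$ has columns in the unit ball, put*

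$$Y(\theta)=\frac1{\sqrt{ND}}\sum_ir_i\big(h(\tau,W^Tz_i)-\mathbb Eh(\tau,W^Tz_i)\big).$$

*Then $|Y(\theta)|\le C$ and $|Y(\theta)-Y(\theta')|\le C|\theta-\theta'|^{1/2}+o(1)$, where $C$ does not depend on $a'$.*

*Proof.* Let $T=\log(eN/D)$ and $\chi(y)=\min\{1,(2-|y|/T)_+\}$. We treat $h(1-\chi)$ and $h\chi$ separately.

By a union bound over at most $e^{DT}$ subsets, any $D$ of the vectors $z_i$ form a matrix of squared spectral norm at most $CDT$. For each $W$, fewer than $D$ indices therefore have $|W^Tz_i|>T$. They contribute $O(a'\varepsilon T)=o(1)$ to the normalized sum. The corresponding expectation is $O(a'\varepsilon^{-1}e^{-cT^2})=o(1)$. This disposes of $h(1-\chi)$.

The gradient of $h\chi$ is at most $C\min\{T,1+|y|\}^a$. For parameters at distance $d$, the increment of one summand thus has $m$th absolute moment at most $m!\,(Cd)^2(CT^ad)^{m-2}$ for $m\ge2$. By Bernstein's inequality, the normalized increment is at most $Cd(\sqrt j+\varepsilon T^aj)$, except with probability $e^{-C'Dj}$. Here $C'$ can be made large by increasing $C$.

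The parameter set has $2^{-j}$-nets of size $e^{O(Dj)}$, and $\varepsilon T^a\to0$. Chaining along these nets gives the Hölder bound. At one fixed parameter the variance is $O(1/D)$, which gives boundedness. ∎

For $|w|\le1$, let $Z_q(w)$ and $W_q(w)$ be the centered versions of

$$\frac1{\sqrt{ND}}\sum_ir_i\phi_q(z_i^Tw)\qquad\text{and}\qquad\frac1{\sqrt{ND}}\sum_ir_i\phi_q''(z_i^Tw)(z_iz_i^T-I).$$

Lemma 3.1 with $\tau=\sqrt{1-q}$ has the following consequences.

- **(R1)** For $q\in[0,1]$, the function $Z_q(w)$ is bounded, with increments at most $C(|w-w'|^{1/2}+|q-q'|^{1/4})+o(1)$.
- **(R2)** For $q\le\bar q$, the same holds for $\nabla Z_q$ and $\partial_q(qZ_q)$, and for $\nabla^2Z_q$ and $W_q$ in spectral norm.
- **(R3)** For fixed $q_*>0$, we have $|\partial_qZ_q|+|\partial_q^2Z_q|\le C$ on $[q_*,\bar q]$, with $C$ independent of $q_*$.

For (R3), note that the derivatives of $\phi_q$ in $q$ grow polynomially in $t$, uniformly on $[0,\bar q]$, and at most linearly when $q\ge q_*$.

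Computing the mean of $F_q$ gives, on the unit sphere,

$$F_q(b)=p_q(b^TSb)+Z_q(\Sigma^{1/2}b),\qquad p_q(s)=\frac s{1+\sqrt{1+q\varepsilon s}}\le\frac s2. \tag{3.1}$$

Call $B$ *tame* if $\operatorname{tr}B^TSB\ge-C_0$, where $C_0$ is any fixed constant. Since $|\Sigma^{1/2}b-b|^2\le\varepsilon|b^TSb|$, tame frames satisfy

$$F_q(B)=G_q(B)+o(1),\qquad\text{where } G_q(b):=\tfrac12b^TSb+Z_q(b). \tag{3.2}$$

By (R1), a frame at which $F_q$ or $G_q$ is bounded below is tame. Comparison with the leading eigenvectors of $\Sigma$ shows that the maximizers of both functions are tame.

**Lemma 3.2** (Approximate Local Maximality). *Let $q\le\bar q$ and $\eta\le1$. If $B$ is tame and $\eta$-critical, then every $B'\in\mathcal B$ satisfies*

$$F_q(B')\le F_q(B)+C|B'-B|^{5/2}+C\eta+o(1).$$

*Proof.* Extend $F_q$ to the unit ball by (3.1). The $k$th column of its gradient is $2p_q'Sb_k$ plus a bounded vector, and $\frac12\le p_q'\le C$. Tameness bounds $B^TSB$, and hence $M$. Criticality then gives $|SB|\le C$.

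Put $\Delta=B'-B$. The function $p_q$ is concave, and $p_q''=O(\varepsilon)$. Together with (R2), this gives

$$F_q(B')-F_q(B)=\mathcal L(B')-\mathcal L(B)\le\eta|\Delta|+\tfrac12\nabla^2\mathcal L(B)[\Delta,\Delta]+C|\Delta|^{5/2}+o(1).$$

The matrix $U=\Delta+\frac12B\Delta^T\Delta$ is tangent, and $|U-\Delta|+|S(U-\Delta)|\le C|\Delta|^2$. Replacing $\Delta$ by $U$ in the quadratic form costs $O(|\Delta|^3)$. The resulting form is at most $\eta|U|^2$. ∎

### 3.2. The Optimal Value

For fixed $q\in(0,1)$, let $H$ be the centered Gaussian field on the unit sphere with covariance $\xi_q(b^Tb')/D$.

**Lemma 3.3** (Gaussian Replacement). *Let $\mathcal T$ be a nonempty deterministic set of $k$-tuples of unit vectors, where $k\le2$. For any deterministic bounded function $\Psi$ on $\mathcal T$,*

$$\sup_{\mathcal T}\Big\{\sum_jZ_q(b_j)+\Psi\Big\}=\mathbb E\sup_{\mathcal T}\Big\{\sum_jH(b_j)+\Psi\Big\}+o(1).$$

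*Proof.* Partition $\mathcal T$ into $e^{O(D)}$ cells of small fixed diameter. In each cell, evaluate the fields at one point and replace $\Psi$ by its supremum. The error vanishes with the diameter, by (R1) for $Z_q$ and by Dudley's bound for $H$. Next replace the maximum by $(\beta D)^{-1}\log\sum\exp(\beta D\,\cdot)$, at a cost of $O(1/\beta)$.

Now replace the centered vectors $Y_i=\sum_j\phi_q(z_i^Tb_j)$, indexed by the cells, one at a time by Gaussian vectors with the same covariance. Each replacement concerns $\log\langle e^{tY_i}\rangle$ at $t=\beta\varepsilon r_i$, where $\langle\cdot\rangle$ is an average independent of $Y_i$. The Taylor terms of order at most two agree in expectation.

The third derivative is at most $8\langle|Y_i|^3e^{tY_i}\rangle\langle e^{-tY_i}\rangle$ in absolute value. Its expectation is bounded for small $t$, because the coordinates are uniformly subexponential. The total error is $O(N(\beta\varepsilon)^3/(\beta D))=O(\beta^2\varepsilon)$.

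Finally, $\phi_q$ is Lipschitz. The maximum is therefore an $O(D^{-1/2})$-Lipschitz function of $(z_1,\dots,z_N)$ and concentrates about its mean. ∎

**Lemma 3.4** (Upper Bound). *We have $\mathbb E\max_{|b|=1}\{H(b)+\frac12b^TSb\}\le\mathcal E_q$.*

*Proof.* Write $\xi=\xi_q$ and $\omega=(\xi'')^{-1/2}=\kappa^{-1/2}(1-q^2\rho^2)^{1/4}$. This function is decreasing and strictly concave on $[0,1]$. Let $\zeta(\rho)$ be the minimizer defining $\Lambda(\xi''(\rho))$. Differentiating $m_2(\zeta)=\omega^2$ yields

$$\frac{\zeta'}{\xi''}=-\omega'\cdot\frac{m_2^{3/2}}{m_3}(\zeta). \tag{3.3}$$

By the Cauchy–Schwarz inequality,

$$\frac d{d\zeta}\log\frac{m_2^{3/2}}{m_3}=3\Big(\frac{m_4}{m_3}-\frac{m_3}{m_2}\Big)\ge0.$$

Thus (3.3) is positive and strictly increasing on $(0,1]$, whatever $S$ is. Take $\rho_l=l/n$ for $0\le l\le n$, and set

$$\zeta_l=\zeta(\rho_l),\qquad a_l=\xi'(\rho_l)-\xi'(\rho_{l-1}),\qquad\beta_l=(\zeta_l-\zeta_{l-1})/a_l.$$

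Then $0<\beta_1<\dots<\beta_n$, which is the ordering that Guerra's interpolation needs.

For $\beta>\beta_n$, let $(w_\alpha)_{\alpha\in\mathbb N^n}$ be the Ruelle cascade with parameters $\beta_l/\beta$. We use the following identity [20, Theorem 2.9]. If $\Phi_n(\alpha)$ is a function of i.i.d. marks on the path to $\alpha$, then

$$\frac1{\beta D}\mathbb E\log\sum_\alpha w_\alpha e^{\beta D\Phi_n(\alpha)}=\Phi_0,\qquad\Phi_{l-1}:=\frac1{\beta_lD}\log\mathbb E_le^{\beta_lD\Phi_l}, \tag{3.4}$$

where $\mathbb E_l$ integrates the $l$th mark. The identity holds when $\mathbb Ee^{\beta_nD\Phi_n}<\infty$, and extends to nonnegative $\Phi_n$ by monotone convergence.

Put $\theta(\rho)=\rho\xi'(\rho)-\xi(\rho)$. Let $g_\alpha\in\mathbb R^D$ and $y_\alpha\in\mathbb R$ be independent Gaussian processes. For paths that share $l$ edges, let their covariances be $\xi'(\rho_l)I/D$ and $\theta(\rho_l)/D$.

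The processes $H(b)+y_\alpha$ and $g_\alpha^Tb$ have equal variances. The first has larger covariances, because convexity gives $\xi(s)+\theta(\rho)\ge s\xi'(\rho)$. Gaussian interpolation therefore yields, for $b$ in any finite set,

$$\mathbb E\log\sum_{\alpha,b}w_\alpha e^{\beta D(H(b)+y_\alpha+b^TSb/2)}\le\mathbb E\log\sum_{\alpha,b}w_\alpha e^{\beta D(g_\alpha^Tb+b^TSb/2)}.$$

Divide by $\beta D$. On the left, (3.4) shows that $y_\alpha$ contributes

$$\frac12\sum_l\beta_l\big(\theta(\rho_l)-\theta(\rho_{l-1})\big)\ge\frac12\sum_l\rho_{l-1}(\zeta_l-\zeta_{l-1}).$$

On the right, use $g^Tb+\frac12b^TSb\le\Phi_n:=\frac12\zeta_n+\frac12g^T(\zeta_nI-S)^{-1}g$. The $l$th Gaussian integration in (3.4) replaces $\zeta_l$ by $\zeta_l-\beta_la_l=\zeta_{l-1}>0$ in the quadratic form. It follows that

$$\Phi_0=\frac{\zeta_n}2+\sum_l\frac1{2\beta_lD}\log\frac{\det(\zeta_lI-S)}{\det(\zeta_{l-1}I-S)}\le\frac{\zeta_n}2+\frac12\sum_la_lm_1(\zeta_{l-1}).$$

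Let $\beta\to\infty$, exhaust the sphere by finite sets, and sum by parts. The expected maximum is at most

$$\frac12\sum_l\big[\zeta_l(\rho_l-\rho_{l-1})+a_lm_1(\zeta_{l-1})\big].$$

This tends to $\mathcal E_q$ as $n\to\infty$. ∎

**Lemma 3.5** (Growth at Critical Points). *Suppose that $\nu\ne0$. For $q\le\bar q$, each column $b$ of each tame $\eta$-critical frame $B$ satisfies*

$$2\partial_q\big(qF_q(b)\big)\ge\Lambda_\nu(v(q))-\eta-o(1).$$

*Proof.* Let $b=b_k$ and $d_i=r_i\phi_q''(z_i^T\Sigma^{1/2}b)$. Take a unit vector $u$ orthogonal to all columns of $B$. By (2.2), the Hessian condition in the direction $ue_k^T$ reads

$$2\partial_q\big(qF_q(b)\big)+\eta\ge\frac1{\sqrt{ND}}\sum_id_i\big((z_i^T\Sigma^{1/2}u)^2-1\big). \tag{3.5}$$

Fix a large $\ell$ such that $-\ell$ is not an atom of $\nu$. Let $E$ be the spectral subspace of $S$ for $[-\ell,0]$, and let $\nu_\ell$ be the restriction of $\nu$ to this interval. Its mass is $p=\lim\dim E/D>0$.

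By Lemma 3.1 and tameness, the average of the $d_i$ is $1+o(1)$. The mean subtracted in defining $W_q(w)$ is a multiple of $ww^T$. For $u\in E$ with $u\perp\Sigma b$, the right side of (3.5) is therefore $u^T(W_q(b)+S)u+o(1)$.

First take $b$ and $q$ deterministic, and now write $d_i=r_i\phi_q''(z_i^Tb)$. Resample the component of each $z_i$ along $b$ to obtain $z_i'$. On $b^\perp$, the form $W_q(b)$ agrees with

$$W'=(ND)^{-1/2}\sum_id_i(z_i'z_i'^T-I),$$

and the $z_i'$ are independent of the $d_i$. By (2.2) and Hoeffding's inequality, $N^{-1}\sum d_i^2$ is within any fixed distance of $v(q)$, except with probability $e^{-cN}$.

Condition on the $d_i$. We use three standard facts.

- The eigenvalue distribution of $W'$ compressed to $E$ tends to the semicircle law of variance $p\lim N^{-1}\sum d_i^2$ [23].
- By orthogonal invariance, adding $S$ gives the free convolution of this law with $\nu_\ell/p$ [9].
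- The free convolution of a compactly supported law $\mu$ with a semicircle law of variance $a$ has right endpoint $\inf_{\zeta>\max\operatorname{supp}\mu}\{\zeta+a\int(\zeta-s)^{-1}d\mu\}$ [4].

For variance $pv(q)$, this endpoint is at least $\Lambda_\nu(v(q))-v(q)/(\ell+s_+)$.

For Lipschitz $f$, consider $D^{-1}\operatorname{tr}f$ of the compression of $W'+S$. It is $O(1/D)$-Lipschitz in $(z_i')$ on the set $\sum|z_i'|^2\le4ND$, whose complement has probability at most $e^{-cND}$. Fix $\gamma>0$ and apply Gaussian concentration. Except with probability $e^{-cD^2}+e^{-cN}$, at least $cD$ eigenvalues exceed the endpoint minus $\gamma$.

This bound allows a union over a net of $e^{O(D)}$ pairs $(b,q)$, and (R2) covers the remaining pairs. A subspace of dimension $cD$ contains a unit vector orthogonal to $B$, to $\Sigma b$, and to the relevant net point. Insert this vector in (3.5), then let $\gamma\to0$ and $\ell\to\infty$. ∎

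When the top eigenvalue of $S$ is isolated, $\Lambda_\nu$ can be smaller than $\Lambda_\infty$. The next lemma closes this gap. For a space $V$ spanned by eigenvectors of $S$, let $P$ be the projector onto $V$ and let $P^\perp=I-P$. Put

$$\bar S=P^\perp S,\qquad e(b)=-\tfrac12b^TPSb\ge0,\qquad\bar G_q(b)=G_q(b)+e(b)=\tfrac12b^T\bar Sb+Z_q(b).$$

**Lemma 3.6** (Rotation in a Small Subspace). *For each $\gamma>0$ there is $\sigma>0$ such that the following holds w.h.p. when $\dim V\le\sigma D$. For every $q\in[0,1]$, every $B\in\mathcal B$ and every orthogonal map $R$ of $V$, some $B'\in\mathcal B$ satisfies*

$$|PB'-RPB|\le4\gamma,\qquad\bar G_q(B')\ge\bar G_q(B)-3\gamma.$$

*Proof.* By (R1), it suffices to treat a fixed $q>0$ with loss $2\gamma$. Let $m(Y,a)$ be the maximum of $\bar G_q$ over frames with $|PB-Y|\le a$. By rotational invariance, $m(RY,a)$ and $m(Y,a)$ have the same law.

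Take a $\gamma$-net of the possible matrices $PB$, of size at most $(C/\gamma)^{K\sigma D}$. Each $m(Y,a)$ is within $\gamma$ of its mean, except with probability $2e^{-c\gamma^2D}$. For small $\sigma$, this holds simultaneously for all net points and $a\in\{\gamma,2\gamma\}$.

Choose net points $Y$ within $\gamma$ of $PB$, and $Y'$ within $\gamma$ of $RY$. Then

$$m(Y',2\gamma)\ge\mathbb Em(RY,\gamma)-\gamma\ge m(Y,\gamma)-2\gamma\ge\bar G_q(B)-2\gamma.$$

A frame attaining $m(Y',2\gamma)$ has the required properties. ∎

**Theorem 3.7.** *Under (1.2), formula (1.4) holds in probability. If the scales are bounded, then also $\max_{\mathcal B}F_q=K\mathcal E_q+o(1)$, uniformly in $q\in[0,1]$.*

*Proof.* Suppose first that the scales are bounded. By (R1) and (3.2), it suffices to treat $G_q$ at a fixed $q\in(0,1)$. Lemmas 3.3 and 3.4 give the upper bound, column by column.

For the lower bound, fix a small $\gamma$. Let $V$ be spanned by the $\lfloor\sigma D\rfloor$ leading eigenvectors of $S$, with $\sigma$ from Lemma 3.6. Consider the objective $\bar F_q$ for the covariance $I+\varepsilon\bar S$. Along a further subsequence, the limiting eigenvalue measure $\bar\nu$ of $\bar S$ has an atom at zero. Since $\bar S\succeq S$, we obtain $\Lambda_{\bar\nu}\ge\Lambda_\infty$.

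Global maximizers are tame and $0$-critical. Lemma 3.5 thus shows that the Lipschitz function $s\mapsto s\max\bar F_s$ has derivative at least $\frac K2\Lambda_\infty(v(s))-o(1)$ almost everywhere on $[0,q]$. Integration and (3.2) give a frame $B$ with $\bar G_q(B)\ge K\mathcal E_q-o(1)$.

Let $P_K$ project onto the $K$ leading eigenvectors. Apply Lemma 3.6 with a map $R$ that sends the range of $PB$ into the range of $P_K$. For the resulting $B'$, the matrix $Y=(P-P_K)B'$ has $|Y|\le4\gamma$. Consider the frame

$$B''=(B'-Y)(I-Y^TY)^{-1/2}.$$

We have $\|P_KS\|=o(1)$, and $\operatorname{tr}B'^T\bar SB'$ is bounded. By (R1), $G_q(B'')\ge\bar G_q(B')-C\sqrt\gamma-o(1)$. Letting $\gamma\to0$ proves the lower bound, and (2.1) gives (1.4).

For unbounded scales, truncate the $r_i$ at a large constant and renormalize them to obtain $r_i'$. Only $Z_1$ changes in (3.1). Symmetrization and contraction give

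$$\mathbb E\sup_{|b|=1}\big|F_1^{r}(b)-F_1^{r'}(b)\big|\le C\Big(\frac1N\sum_i(r_i-r_i')^2\Big)^{1/2}. \tag{3.6}$$

The limit of the right side vanishes as the truncation level grows. Continuity of $\mathcal E_1$ in $\kappa$ completes the proof. ∎

### 3.3. Tracking the Global Optimum

The rotation above uses the unknown eigenvectors of $\Sigma$, so it does not give an algorithm. To analyze paths, we need an error bound at the levels where Lemma 3.5 is too weak.

Put $\mu_j=\int|s|^{-j}d\nu$. If $s_+<0$, let $q_c=\sup\{q\in[0,1):v(q)\mu_2<1\}$, with $\sup\emptyset=0$. If $s_+=0$, let $q_c=0$. Convexity in $\zeta$ gives

$$\Lambda_\infty(v(q))=\mu_1v(q)\quad(q<q_c),\qquad\Lambda_\infty(v(q))=\Lambda_\nu(v(q))\quad(q_c\le q<1). \tag{3.7}$$

In this subsection $\mathcal E_q$ denotes its limit, so that $\mathcal E_q=\frac12\mu_1\xi_q'(1)$ for $q<q_c$.

When $q_c>0$, fix $0<c_0<-s_+$, and let $V$ be the spectral subspace of $S$ for $(-c_0,0]$. Then $\dim V=o(D)$, so $\bar S$ also has limiting measure $\nu$. By Theorem 3.7, the maximum of $\bar G_q$ is $\mathcal E_q+o(1)$ over unit vectors and $K\mathcal E_q+o(1)$ over frames.

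**Lemma 3.8** (Error Bound). *Fix $q'<q_c$. There are $c,C>0$ with the following property. Suppose that $q\le q'$ and $d:=(K\mathcal E_q-\bar G_q(B))_+\le c$. Then some $B'\in\mathcal B$ satisfies*

$$\bar G_q(B')\ge K\mathcal E_q-o(1),\qquad|B'-B|\le C\sqrt d+o(1),\qquad e(B')\le(1+C\sqrt d)\,e(B)+o(1).$$

*Proof.* Write $\xi=\xi_q$ and $\tau(\rho)=[2\mu_2(\xi'(1)-\xi'(\rho))]^{1/2}$. We first show that all unit vectors $b,b'$ satisfy

$$\bar G_q(b)+\bar G_q(b')+\frac{c_0}4\big(|P^\perp(b-b')|-\tau(b^Tb')\big)^2\le2\mathcal E_q+o(1). \tag{3.8}$$

Fix $q>0$ and restrict to pairs with $b^Tb'=\rho$. By Lemma 3.3, we may replace $Z_q$ by $H$. Let $g,g'$ be Gaussian vectors, each with covariance $\xi'(1)I/D$, and with cross-covariance $\xi'(\rho)I/D$.

Apply $\xi(a)-\xi(s)\le\xi'(a)(a-s)$ to the four inner products between two pairs. It shows that the increments of $H(b)+H(b')$ have variance at most that of the increments of $g^Tb+g'^Tb'$. The Sudakov–Fernique inequality, which allows a common deterministic mean [1, Theorem 2.2.3], lets us pass to this linear process.

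Let $A$ be the pseudoinverse of $-\bar S$. Completing the square gives

$$g^Tb+\tfrac12b^T\bar Sb\le|Pg|+\tfrac12g^TAg-\tfrac{c_0}2|P^\perp b-Ag|^2.$$

Add the same inequality for $(g',b')$. The two subtracted terms total at least

$$\frac{c_0}4\big(|P^\perp(b-b')|-|A(g-g')|\big)^2.$$

Moreover, $|Pg|\to0$, $\frac12g^TAg\to\mathcal E_q$ and $|A(g-g')|\to\tau(\rho)$ in mean square. This proves (3.8) for fixed $(q,\rho)$.

For uniformity, use a finite grid of pairs $(q,\rho)$. If $|b^Tb'-\rho|\le h$, move $b'$ by $O(\sqrt h)$ to make the inner product exactly $\rho$. Do this only inside the random fields, leaving the deterministic terms unchanged. By (R1) and the boundedness of $\mathbb E|g'|$, the errors vanish with $h$.

Now let $\vartheta=v(q')\mu_2<1$. By (2.3), $\tau(b^Tb')\le\sqrt\vartheta\,|b-b'|$. If $b$ and $b'$ both have $\bar G_q$-value at least $\mathcal E_q-d-o(1)$, then (3.8) gives

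$$(1-\sqrt\vartheta)\,|b-b'|\le|P(b-b')|+C\sqrt d+o(1). \tag{3.9}$$

Every column of $B$ has such a value. Apply (3.8) to the pairs $(b_k,-b_k)$ and $(b_k,b_l)$ to obtain

$$\|B^TPB-\alpha^2I\|\le C\sqrt d+o(1),\qquad\alpha^2:=1-\mu_2\xi'(1)\ge1-\vartheta.$$

For small $c$, the matrix $Q=\alpha(B^TPB)^{-1/2}$ therefore satisfies $\|Q-I\|\le C\sqrt d+o(1)$.

A maximizer $B^*$ of $\bar G_q$ similarly satisfies $B^{*T}PB^*=\alpha^2I+o(1)$. Hence an orthogonal map of $V$ sends $PB^*$ to $PBQ+o(1)$. Lemma 3.6 gives a frame $B'$ with $\bar G_q(B')\ge K\mathcal E_q-o(1)$ and $PB'=PBQ+o(1)$. The distance bound follows from (3.9). The bound on $e(B')$ follows because $\|PS\|\le c_0$. ∎

We can now prove the main result.

**Theorem 3.9.** *Let the data be Gaussian and satisfy (1.2). For every $\gamma>0$ there are $\delta,\eta_0>0$, depending only on $\gamma$ and $K$, such that the following holds for each fixed $\eta\le\eta_0$. For all large $D$, with probability at least $1-\gamma$, every $\eta$-path with $q_J\in[1-2\delta,1-\delta]$ satisfies*

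$$\|X^TB^J\|_1\ge\big(1-\gamma\sqrt{D/N}\big)\,\mathrm{OPT}.$$

*Proof.* By (R1), (3.2) and Theorem 3.7, we can choose $\delta\le1/4$ so that the optimality gaps of a tame frame for $F_{q_J}$ and $F_1$ differ by at most $\gamma/2+o(1)$. Put $\bar q=1-\delta$.

Suppose that no $\eta_0$ works. Then we can select a sequence of instances satisfying (1.2), with $\eta\to0$, each failing with probability greater than $\gamma$. We may take the instances so large that (R3) holds w.h.p. with $q_*=\eta/4$. Pass to a subsequence with limiting measure $\nu$.

For a path, define the gap

$$\Gamma(q)=K\mathcal E_q-F_q(B^j)\qquad(q_j\le q<q_{j+1}),$$

using $B^J$ at $q_J$. This function is piecewise differentiable, and it only jumps downward. We will show that all $B^j$ are tame and that $\Gamma(q_J)=o(1)$, uniformly over paths. By (2.1), this is a contradiction.

*Initial bounds.* The frame $B^0$ is tame, so $\Gamma=o(1)$ on $[0,q_1]$. On $[q_1,\bar q]$, (R3) and (3.1) give

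$$\Gamma'\le C+C\varepsilon\,(\operatorname{tr}B^TSB)^2,$$

where $B$ is the current frame. While $\Gamma$ is bounded, this frame is tame and the last term is $o(1)$. Hence the whole path is tame, and $\Gamma'\le C$ after $q_1$. Also $\Gamma\ge-o(1)$ by Theorem 3.7.

*Levels below $q_c$.* Fix $q'<q_c$. Consider $q\le q'$ in $[q_j,q_{j+1})$, with $j\ge1$, and suppose that $\Gamma(q)$ is below a sufficiently small constant. For $B=B^j$, set

$$u(s)=K\mathcal E_s-F_s(B)-e(B).$$

Then $u\ge-o(1)$ on $[0,1]$, and so $e(B)\le\Gamma(q)+o(1)$.

Apply Lemma 3.8 at level $q_j$, where $d=u(q)+o(1)$. Its frame $B'$ improves $F_{q_j}$ by at least $d-Ce(B)\sqrt d-o(1)$. By Lemma 3.2, the improvement is at most $Cd^{5/4}+o(1)$. Since $d$ is small, we conclude that

$$u(q)\le Ce(B)^2+o(1)\le C\Gamma(q)^2+o(1).$$

Fix a small $h>0$. By (R3), $|u''|\le C$ on $[h,\min(q',\bar q)]$, with $C$ independent of $h$. For $q\ge2h$ and large $D$, it follows that

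$$\Gamma'(q)=u'(q)\le\frac{u(q)-u(q-h)}h+Ch\le C\Big(\frac{\Gamma(q)^2}h+h\Big).$$

Thus $\arctan(\Gamma/h)$ increases at rate at most $C$.

Suppose that $\Gamma(a)=o(1)$. The initial bounds give $\Gamma\le Ch$ on $[a,a+2h]$. The last inequality then gives $\Gamma\le C'h$ on $[a,a+a_0]\cap[0,q']$, where $a_0>0$ and $C'$ do not depend on $a$ or $h$. For small $h$, this also maintains the required smallness of $\Gamma$.

Since $h$ is arbitrary, $\Gamma=o(1)$ on this interval. Starting from $a=0$, finitely many such intervals cover $[0,q']$. Letting $q'\uparrow q_c$ and using $\Gamma'\le C$, we obtain $\Gamma(\min\{q_c,q_J\})=o(1)$.

*Levels above $q_c$.* By Lemma 3.5, (R2) and (3.7),

$$(q\Gamma)'=\tfrac K2\Lambda_\infty(v(q))-\partial_q\big(qF_q(B^j)\big)\le o(1)\qquad\text{for } q\ge\max\{q_c,q_1\}.$$

Integrating and using $q_J\ge1/2$ gives $\Gamma(q_J)=o(1)$. ∎

**Proposition 3.10** (Complexity). *Let the data be Gaussian and satisfy (1.2). Fix $\delta$ and $\eta$, and let $1+\|S\|\le L\le1+\sqrt{N/D}$. Take $t=c\eta^2/L$ with $c=c(\delta,K)$ small. Then w.h.p. Algorithm 1 produces an $\eta$-path ending in $[1-2\delta,1-\delta]$, using $O(L^3ND\log N)$ arithmetic operations.*

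The choice $L=1+\sqrt{N/D}$ is always valid and requires no knowledge of $\Sigma$.

*Proof.* Step 1 multiplies the data by $a=1+o(1)$. The function $\phi_q(a\,\cdot)$ is an affine function of $\phi_{\tilde q}$ with slope $1+o(1)$, where $\tilde q=qa^2/(1-q+qa^2)=q+o(1)$. The margins in Algorithm 1 absorb this change.

The first three derivatives of $p_q(b^TSb)$ are $O(L)$ on the unit ball. The polar factor of $B+tU$ is $B+tU-\frac12t^2BU^TU+O(t^3)$. By (R2), one step therefore changes $F_q$ by

$$t\langle\operatorname{grad}F_q,U\rangle+\tfrac12t^2\operatorname{Hess}F_q[U,U]+O(Lt^3+t^{5/2})+o(t^2).$$

This is at least $\eta t^2/16$ for both kinds of step. The objective stays bounded along the run, so there are $O(L^2)$ steps.

The Hessian and the matrix $(XX^T/N-I)/\varepsilon$ have norm $O(L)$. After a shift, the randomized power and block power methods reach any fixed additive accuracy in $O(L\log N)$ multiplications, without an eigenvalue gap [17]. Their failure probability can be made an inverse polynomial in $N$. Each multiplication costs $O(ND)$. ∎

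## 4. WHITE AND SPIKED DATA

### 4.1. Comparison of Solutions on White Data

For standard Gaussian data, $\Lambda(v)=2\sqrt v$, and so

$$\mathcal E_1=\int_0^1(1-s^2)^{-1/4}\,ds=1.198\ldots$$

Let $b$ be one of the $K$ leading ordinary principal components. Given $XX^T$, the vector $X^Tb$ is uniform on a sphere of radius $\sqrt N(1+\varepsilon+o(\varepsilon))$. Hence $F_1(b)\to1$. The starting point of Algorithm 1, if computed exactly, thus has degradation ratio $(0.198\ldots+o(1))\varepsilon$. Continuation removes all but an arbitrarily small fraction of this loss.

Criticality alone gives no such guarantee. For $K=1$, let $b$ *minimize* $\|X^Tb\|_1$ on the sphere. The multiplier rule gives $a\in\partial\|\cdot\|_1(X^Tb)$ with $Xa=\|X^Tb\|_1\,b$. The pair $(a,b)$ is then a fixed point of APAM, although $F_1(b)\le o(1)$.

### 4.2. The Recovery Threshold

**Corollary 4.1.** *In model (1.2), let $\Sigma$ be proportional to $I+\lambda\varepsilon UU^T$, where $U\in\mathcal B$ and $\lambda>0$ is fixed. Every column $b$ of an optimal solution of (1.1) satisfies, in probability,*

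$$|U^Tb|^2\to\begin{cases}0,&\lambda^2\le\kappa,\\[2pt] \sin\psi-\psi\cos\psi,\quad\psi=\arccos(\kappa/\lambda^2),&\lambda^2>\kappa.\end{cases}$$

*If the scales are bounded, the corresponding limit for $\ell_2$-PCA is $(1-\kappa_2/\lambda^2)_+$, where $\kappa_2=\mathbb Er^4/(\mathbb Er^2)^2$.*

*Proof.* Suppose first that the scales are bounded. Here $S=-\lambda(I-UU^T)+o(1)$. Thus $\Lambda_\infty(v)$ equals $v/\lambda$ for $v\le\lambda^2$ and $2\sqrt v-\lambda$ otherwise. The limit $\mathcal E(\lambda)$ of $\mathcal E_1$ therefore satisfies

$$-2\mathcal E'(\lambda)=\int_0^1\min\{1,v(s)/\lambda^2\}\,ds.$$

By Theorem 3.7, for every fixed $\lambda'>0$ and all unit $b$,

$$Z_1(b)-\tfrac{\lambda'}2\big(1-|U^Tb|^2\big)\le\mathcal E(\lambda')+o(1).$$

If a frame maximizes $F_1$ to within $\gamma$, each of its columns attains this bound at $\lambda'=\lambda$ to within $\gamma+o(1)$. Comparing with $\lambda'=\lambda\pm\sqrt\gamma$ gives

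$$|U^Tb|^2=\int_0^1\Big(1-\frac{\kappa}{\lambda^2\sqrt{1-s^2}}\Big)_+ds+O(\sqrt\gamma)+o(1).$$

Let $\gamma\to0$ and evaluate the integral. For unbounded scales, (3.6) shows that an optimal frame is nearly optimal after truncation, so the same limit follows.

Finally, $\ell_2$-PCA maximizes $F_0$ with weights proportional to $r_i^2$. The same argument with $\mathcal E_0=\frac12\Lambda(\kappa_2)$ gives the last claim. ∎

By Hölder's inequality, $\kappa_2>\kappa$ unless $r$ is constant. For example, suppose that one percent of the samples are enlarged tenfold. Then $\kappa\approx1.67$ and $\kappa_2\approx25.5$. For a given weak spike, $\ell_1$-PCA begins to correlate with the signal at about one fifteenth of the sample size that $\ell_2$-PCA needs.

## 5. CONCLUSIONS

For Gaussian data satisfying (1.2) with $1\ll D\ll N$, we determined the optimum of $\ell_1$-PCA through relative order $\sqrt{D/N}$. We showed that local ascent along a smoothing path attains it up to an arbitrarily small multiple of $\sqrt{D/N}$. We also obtained the recovery threshold and the overlap for equal spikes, including for scale mixtures with finite variance.

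The guarantee relies on continuation, and we do not know whether APAM without smoothing has the same property. Two further cases remain open: several components with unequal leading eigenvalues, and a bounded ratio $N/D$.
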